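\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{indentfirst}

\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ex}{\mathbb{E}}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newcommand{\arxiv}[1]{\href{http://arxiv.org/abs/#1}{\texttt{arXiv:#1}}}

\title{A Sharp $\ell^p$ Inequality for the\\ Binary Entropy Function}
\author{Claude}
\date{Autonomous unpublished manuscript}



\begin{document}

\maketitle

\begin{abstract}
Let $h$ be the binary entropy function and let $g(x) = h(x)/x$.
For every $n$ and all real $k, p > 0$, we find the best constant $C$ in the inequality
$\sum_i g(x_i)^p \le C\, g\bigl((x_1 \cdots x_n)^k\bigr)^p$ on $(0,1]^n$,
together with all cases of equality.
Special cases include Boppana's one-variable and two-variable entropy inequalities,
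the inequality of Chase and Lovett,
and Ho's inequality for real exponents.
The proof needs no computer assistance.
As an application, we show that among read-once formulas of depth at most~$d$ with at most $m^d$ variables,
the complete $m$-ary NAND tree has the largest total influence relative to entropy.
\end{abstract}

\section{Introduction}

This note extends Boppana's entropy inequality to a family of sharp inequalities
with any number of variables and two real exponents.

Write $h(x) = -x \log x - (1-x) \log(1-x)$ for the binary entropy function,
with natural logarithms and $h(0) = h(1) = 0$.
For $0 < x \le 1$, put
\[
  g(x) = \frac{h(x)}{x} .
\]
For real $k \ge 1$, let $\xi_k$ be the root of $x^k + x = 1$ in $(0,1)$.
Define
\[
  \alpha_k =
  \begin{cases}
    \xi_k^{\,k-1} & \text{if $k \ge 1$;} \\
    1/k & \text{if $0 < k < 1$.}
  \end{cases}
\]
Thus $\alpha_1 = 1$ and $\alpha_2 = 1/\phi$, where $\phi = (1+\sqrt5)/2$.
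Here is our main result.

\begin{theorem*}
Let $n$ be a positive integer, and let $k$ and $p$ be positive real numbers.
If $x_1, \dots, x_n \in (0,1]$, then
\[
  \sum_{i=1}^n g(x_i)^p \le C(n,k,p) \, g\bigl( (x_1 \cdots x_n)^k \bigr)^p ,
  \quad \text{where} \quad
  C(n,k,p) = \max_{1 \le m \le n} m \, \alpha_{mk}^{\,p}
\]
and $m$ ranges over integers.
The constant is best possible.

Apart from the point $(1,\dots,1)$, equality holds exactly when,
for some $m$ that attains the maximum and satisfies $mk \ge 1$,
there are $m$ variables with a common value $x < 1$,
the other variables equal~$1$,
and either $mk = 1$ or $x = \xi_{mk}$.
\end{theorem*}

Several special cases are known, and the oldest comes from complexity theory.
In his work on amplification by Boolean formulas,
Boppana~\cite{Boppana85} gave a computer-assisted proof of a two-variable inequality,
which in our notation reads
\begin{equation} \label{eq:two}
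  g(x)^\beta + g(y)^\beta \le g(xy)^\beta ,
  \qquad \beta = \frac{\log 2}{\log \phi} \approx 1.440 .
\end{equation}
This is the case $(n,k,p) = (2,1,\beta)$.
On the diagonal it becomes $h(x^2) \ge \phi x h(x)$,
which is also the case $n = 1$, $k = 2$.
Boppana's short calculus proof of that inequality appears in~\cite{Boppana23}.

The diagonal inequality returned after Gilmer's breakthrough~\cite{Gilmer} on the union-closed sets conjecture,
as the key step toward the constant $(3-\sqrt5)/2$ in \cite{AHS, CL, Pebody, Sawin}.
Chase and Lovett~\cite{CL} deduced from it the case $(n,k,p) = (2,1,1)$.
Yuster~\cite{Yuster} reduced the case $k = p = 1$, for every~$n$, to the one-variable inequalities
\begin{equation} \label{eq:ho}
  \alpha_k h(x^k) \ge x^{k-1} h(x)
\end{equation}
for integers $k \ge 2$.
He conjectured~\eqref{eq:ho} and proved it for $k = 3, 4$.
Wakhare~\cite{Wakhare} studied real exponents,
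and Ho~\cite{Ho} proved \eqref{eq:ho} for every real $k > 1$.
Ho's theorem is our case $n = 1$, $k > 1$.

The reduction of Chase, Lovett, and Yuster works because $g(e^{-t})$ is concave in~$t$,
and it extends to $p < 1$.
The main work of this note is the range $1 < p < 1/\log 2$,
where $g(e^{-t})^p$ is convex, then concave, then convex again.

To see what is gained, take $k = 1$ and $n \ge 3$.
The earlier results give the best constant for $p \le 1$ and, by iterating~\eqref{eq:two}, for $p \ge \beta$.
For fixed $p$ in between, interpolating them gives a constant that grows like a power of $\log n$.
The theorem gives the exact constant, which turns out to be independent of~$n$ once $n$ is large.
Section~\ref{sec:cor} draws three consequences.
First, we find the largest power mean that can replace the arithmetic mean in Yuster's $n$-variable inequality.
Second, we refine Boppana's bound for read-once formulas so that it accounts for depth;
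the new bound is exact for depth~$d$ and $m^d$ variables.
Third, we obtain a sharp $\ell^p$ bound for the entropy of a union of independent random sets.

We do not improve the constant in the union-closed sets conjecture.
For recent work on that constant, see Jiang~\cite{Jiang} and Costa and Sadhu~\cite{CS}.

\section{Proof of the $\ell^p$ entropy inequality}

The plan is to show that, at an extremal point, all variables different from~$1$ are equal.
We change variables, prove three lemmas about functions of one variable, and then prove the theorem.

For $t > 0$, we use the notation
\[
  x = e^{-t}, \qquad y = 1 - x, \qquad s = -\log y ,
\]
so that $h(x) = xt + ys$.
The map $t \mapsto s$ is a decreasing involution of $(0,\infty)$ that fixes $\log 2$,
and $ds/dt = -x/y = -(e^s - 1)$.
Let $\gamma(t) = g(e^{-t})$ for $t \ge 0$.
Then $\gamma(0) = 0$, and for $t > 0$,
\begin{equation} \label{eq:gamma}
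  \gamma(t) = t + \frac{ys}{x}, \qquad
  \gamma'(t) = \frac{s}{x}, \qquad
  \gamma''(t) = -\frac{e^s - 1 - s}{x} .
\end{equation}
So $\gamma$ is strictly increasing and strictly concave, and $\gamma(t)/t$ is strictly decreasing.
We have $\gamma(t) \sim t \log(1/t)$ as $t \to 0$ and $\gamma(t) \sim t$ as $t \to \infty$.
Therefore, for each fixed $k > 0$,
\begin{equation} \label{eq:limit}
  \frac{\gamma(t)}{\gamma(kt)} \to \frac1k
  \qquad \text{as $t \to 0$ and as $t \to \infty$.}
\end{equation}

Define
\[
  U(t) = \frac{t \gamma'(t)}{\gamma(t)} = \frac{st}{xt + ys} ,
\]
and note that $U(s) = U(t)$.
The function~$U$, the first lemma, and its proof are due to Ho~\cite{Ho},
except for the easy case $k \le 1$.
We include the argument for completeness.

\begin{lemma} \label{lem:ho}
\textup{(a)}
The function $U$ is strictly decreasing on $(0, \log 2]$ and strictly increasing on $[\log 2, \infty)$.
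Its minimum is $\log 2$, and it tends to~$1$ at both ends.

\textup{(b)}
For $k > 0$, the supremum of $\gamma(t)/\gamma(kt)$ over $t > 0$ is~$\alpha_k$.
It is attained nowhere if $k < 1$, everywhere if $k = 1$, and only at $e^{-t} = \xi_k$ if $k > 1$.
\end{lemma}

\begin{proof}
We have
\[
  \frac{1}{U(t)} = \frac{y}{t} + \frac{x}{s} = \int_0^1 \bigl( x^u + (1-x)^u \bigr) \, du .
\]
The integral is a strictly concave function of~$x$, symmetric about $1/2$, with limit~$1$ at both ends.
This gives~(a).

Part (b) is trivial for $k = 1$.
For $k < 1$, it follows from \eqref{eq:limit} and the strict decrease of $\gamma(t)/t$.
Let $k > 1$.
The logarithmic derivative of $\gamma(t)/\gamma(kt)$ is $(U(t) - U(kt))/t$.
By~(a), it is positive for small~$t$ and negative for large~$t$,
and it vanishes only if $kt = s$, that is, only if $x = \xi_k$.
At that point the ratio equals $x^{k-1} h(x)/h(1-x) = \alpha_k$.
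\end{proof}

To handle $p > 1$ we need third-order information about~$\gamma$.
It is carried by the function
\[
  r(t) = \frac{\gamma(t)}{\gamma'(t)} = \frac{h(x)}{s} = \frac{t}{U(t)} .
\]

\begin{lemma} \label{lem:r}
\textup{(a)}
We have $r' > 1$ on $(0,\infty)$ and $r'(\log 2) = 1/\log 2$.
The function $r'$ tends to~$1$ at both ends.

\textup{(b)}
There is a number $\tau > 0$ such that $r''/r$ is positive and strictly decreasing on $(0,\tau)$,
and negative on $(\tau,\infty)$.
\end{lemma}

\begin{proof}
Put
\[
  E(s) = \frac{e^s - 1 - s}{s^2} = \sum_{j \ge 0} \frac{s^j}{(j+2)!} .
\]
By \eqref{eq:gamma} and the symmetry $h(x) = h(y) = e^{-s} \gamma(s)$,
\begin{equation} \label{eq:rprime}
  r'(t) - 1 = -\frac{\gamma(t) \gamma''(t)}{\gamma'(t)^2}
  = h(x) E(s)
  = \gamma(s) \, \frac{1 - (1+s) e^{-s}}{s^2} .
\end{equation}
This quantity is positive, and it tends to~$0$ as $s \to 0$ and as $s \to \infty$.
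Since $r = t/U$ and $U'(\log 2) = 0$, we also get $r'(\log 2) = 1/\log 2$.
This proves~(a).

The logarithmic derivative of the last expression in~\eqref{eq:rprime}, taken with respect to~$s$, is
\[
  \frac1s \Bigl( U(s) + \frac{1}{E(s)} - 2 \Bigr) .
\]
Multiplying it by $h(x) E(s) = s \, r(t) E(s)$ and by $ds/dt$ gives $r''(t)$.
Hence
\begin{equation} \label{eq:key}
  \frac{r''(t)}{r(t)} = (e^s - 1) \bigl( W(s) - 1 \bigr) ,
  \quad \text{where} \quad
  W(s) = \bigl( 2 - U(s) \bigr) E(s) .
\end{equation}

We claim that $W$ is strictly increasing.
Comparing power series coefficients gives $E' \ge E/3$.
Next, $U'(s) < 1/3$ for all $s > 0$.
Indeed, $U'(s) \le 0$ for $s \le \log 2$.
For $s > \log 2$, both $s$ and $U(s)$ exceed $2/3$, so
\[
  U'(s) = \frac{U(s) (1 - U(s))}{s} + \frac{s \gamma''(s)}{\gamma(s)}
  < \frac{2/9}{2/3} = \frac13 .
\]
As $2 - U > 1$, we conclude that $W' = (2 - U) E' - U' E > 0$, which proves the claim.

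Now $W(s) \to 1/2$ as $s \to 0$ and $W(s) \to \infty$ as $s \to \infty$,
so $W(s_0) = 1$ for a unique~$s_0$.
The right side of~\eqref{eq:key} is negative for $s < s_0$.
For $s > s_0$, it is a product of two positive, strictly increasing functions of~$s$.
Since $s$ decreases as $t$ increases, (b) holds with $\tau = -\log(1 - e^{-s_0})$.
\end{proof}

The third lemma describes the shape of $\gamma^p$.
Its last part says that the derivative of $\gamma^p$ climbs to its local maximum
more steeply than it descends from it.

\begin{lemma} \label{lem:shape}
Let $1 < p < 1/\log 2$ and $\psi = \gamma^p$.
There are numbers $0 < \tau_1 < \log 2 < \tau_2$ with the following properties.

\textup{(a)}
The function $\psi''$ is positive on $(0,\tau_1) \cup (\tau_2,\infty)$ and negative on $(\tau_1,\tau_2)$.

\textup{(b)}
The function $t \psi''(t)/\psi'(t)$ is strictly increasing on $(\tau_2,\infty)$.

\textup{(c)}
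If $0 < a < \tau_1 \le b \le \tau_2$ and $\psi'(a) = \psi'(b)$, then $\psi''(a) + \psi''(b) > 0$.
\end{lemma}

\begin{proof}
Let $L = \log \psi'$.
Then
\[
  L' = \frac{\psi''}{\psi'} = (p-1) \frac{\gamma'}{\gamma} + \frac{\gamma''}{\gamma'} = \frac{p - r'}{r} .
\]
By Lemma~\ref{lem:r}, the function $r'$ increases strictly from~$1$ on $(0,\tau]$,
decreases strictly to~$1$ on $[\tau,\infty)$, and exceeds~$p$ at $\log 2$.
So $r' = p$ at exactly two points $\tau_1 < \tau_2$,
and both $\tau$ and $\log 2$ lie strictly between them.
This gives~(a).

On $(\tau_2,\infty)$, both factors of $t L'(t) = U(t) (p - r'(t))$ are positive and strictly increasing.
This gives~(b).

For (c), let $\kappa = r''(\tau_1)/r(\tau_1)$.
By Lemma~\ref{lem:r}(b), we have $r''/r > \kappa$ to the left of~$\tau_1$ and $r''/r < \kappa$ to its right.
Also
\[
  L'' = -\frac{r''}{r} - \frac{r'}{r} L' ,
\]
and $r'/r > 0$.
On $(0,\tau_1)$ we have $L' > 0$, and hence $L'' < -\kappa$.
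On $(\tau_1,\tau_2)$ we have $L' < 0$, and hence $L'' > -\kappa$.
On both intervals, therefore,
\[
  \bigl( (L')^2 + 2 \kappa L \bigr)' = 2 L' (L'' + \kappa) < 0 .
\]
So $(L')^2 + 2\kappa L$ is strictly decreasing on $(0,\tau_2]$.
Since $L(a) = L(b)$ and $L'(a) > 0$, it follows that $L'(a) > \abs{L'(b)}$.
Multiplying by $\psi'(a) = \psi'(b)$ gives~(c).
\end{proof}

\begin{proof}[Proof of the Theorem]
Let $\psi = \gamma^p$ and $C = C(n,k,p)$.
On $[0,\infty)^n$ with the origin removed, define
\[
  F(t_1,\dots,t_n) = \frac{\psi(t_1) + \dots + \psi(t_n)}{\psi(kT)} ,
  \qquad T = t_1 + \dots + t_n ,
\]
and let $M = \sup F$.
Under the substitution $x_i = e^{-t_i}$, the inequality and its sharpness together say that $M = C$.

Call a point \emph{balanced} if its nonzero coordinates are all equal.
At a balanced point with $m$ coordinates equal to $t > 0$,
the value of~$F$ is $m \bigl( \gamma(t)/\gamma(mkt) \bigr)^p$.
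By Lemma~\ref{lem:ho}(b), the supremum of~$F$ over balanced points is~$C$,
and the balanced points with $F = C$ are exactly those listed in the theorem.
In view of~\eqref{eq:limit},
\begin{equation} \label{eq:lower}
  M \ge C \ge \alpha_k^p \ge k^{-p} .
\end{equation}

If $p \le 1$, then $\psi$ is strictly concave.
Replacing every coordinate by $T/n$ strictly increases~$F$ unless the coordinates were already equal,
and the theorem follows.

From now on, let $p > 1$.
By the concavity of~$\gamma$,
\[
  F \le \left( \frac{\gamma(t_1) + \dots + \gamma(t_n)}{\gamma(kT)} \right)^p
    \le \left( \frac{n \gamma(T/n)}{\gamma(kT)} \right)^p .
\]
By~\eqref{eq:limit}, the last expression tends to $k^{-p}$ as $T \to 0$ and as $T \to \infty$.
So if $M > C$, then \eqref{eq:lower} and compactness show that $M$ is attained.
Thus both the identity $M = C$ and the list of equality cases will follow once we show that
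\emph{every point with $F = M$ is balanced}.

Fix a point with $F = M$, and suppose that it is not balanced.
We will use the identity
\begin{equation} \label{eq:elastic}
  t \psi'(t) = p \, U(t) \psi(t) ,
\end{equation}
which shows that the derivative of $\psi(t)/t$ has the sign of $p\,U(t) - 1$.

If $p \ge 1/\log 2$, then $\psi(t)/t$ is strictly increasing by Lemma~\ref{lem:ho}(a).
Replacing two nonzero coordinates $t_i, t_j$ by $0, t_i + t_j$ then increases~$F$, which is impossible.
So we may assume that $1 < p < 1/\log 2$, and Lemma~\ref{lem:shape} applies.

The function $\sum_i \psi(t_i) - M \psi(kT)$ has a maximum at our point.
Write $S$ for the value of $kT$ there.
Differentiating in the coordinate directions $e_i$ and in the directions $e_i - e_j$,
we find that nonzero coordinates $t_i, t_j$ with $i \ne j$ satisfy
\begin{align}
  \psi'(t_i) &= M k \, \psi'(S) , \label{eq:first} \\
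  \psi''(t_i) &\le M k^2 \psi''(S) , \label{eq:second} \\
  \psi''(t_i) + \psi''(t_j) &\le 0 . \label{eq:pair}
\end{align}
By~\eqref{eq:pair}, at most one nonzero coordinate lies outside $[\tau_1,\tau_2]$.
By~\eqref{eq:first}, the coordinates inside this interval have a common value~$b$,
because $\psi'$ is strictly decreasing there.
As the point is not balanced, the value $b$ does occur, and exactly one nonzero coordinate~$c$ lies outside the interval.
Lemma~\ref{lem:shape}(c), with \eqref{eq:first} and~\eqref{eq:pair}, rules out $c < \tau_1$.
Hence
\[
  \tau_1 \le b \le \tau_2 < c < T .
\]
We finish by proving both $Mk < 1$ and $Mk > 1$.

\smallskip
\emph{Proof that $S > c$ and $Mk < 1$.}
If $S \le b$, then $\gamma(t_i) \le t_i \gamma(S)/S$ for every~$i$, so
\[
  M \le \sum_i (t_i/S)^p < (T/S)^p = k^{-p} ,
\]
contrary to~\eqref{eq:lower}.
Thus $S > b \ge \tau_1$.
Applying \eqref{eq:second} to the coordinate~$c$ gives $\psi''(S) > 0$, and so $S > \tau_2$.
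Dividing \eqref{eq:second} by~\eqref{eq:first}, we get
\[
  \frac{c \, \psi''(c)}{\psi'(c)} < \frac{T \psi''(c)}{\psi'(c)} \le \frac{S \psi''(S)}{\psi'(S)} .
\]
Lemma~\ref{lem:shape}(b) now gives $S > c$.
Therefore $\psi'(S) > \psi'(c)$, and \eqref{eq:first} yields $Mk < 1$.

\smallskip
\emph{Proof that $Mk > 1$.}
Multiply \eqref{eq:first} by~$t_i$ and sum over the nonzero coordinates.
By~\eqref{eq:elastic}, the result is
\[
  \sum_{t_i > 0} U(t_i) \psi(t_i) = M \, U(S) \psi(S) = U(S) \sum_{t_i > 0} \psi(t_i) .
\]
So $U(S)$ is an average of $U(b)$ and $U(c)$ with positive weights.
Since $\log 2 < c < S$, we have $U(c) < U(S)$, and therefore $U(S) < U(b)$.

Replacing the pair of coordinates $b, c$ by $0, b + c$ cannot increase~$F$.
As $\psi$ is strictly convex on $[c,\infty)$, it follows that
\[
  \psi(b) \ge \psi(b + c) - \psi(c) > b \, \psi'(c) = b \, \psi'(b) .
\]
By~\eqref{eq:elastic}, this means that $p\,U(b) < 1$.
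Thus $p\,U < 1$ at both ends of $[b,S]$,
and by Lemma~\ref{lem:ho}(a) the same holds on the whole interval.
So $\psi(t)/t$ is strictly decreasing on $[b,S]$.
Every nonzero coordinate lies in $[b,S)$, and hence
\[
  M \psi(S) = \sum_i \psi(t_i) > \frac{T \psi(S)}{S} = \frac{\psi(S)}{k} .
\]
This gives $Mk > 1$, and the contradiction completes the proof.
\end{proof}

\section{Consequences of the entropy inequality} \label{sec:cor}

All three consequences use the case $k = 1$.
After clearing denominators and extending by continuity, that case says that
\begin{equation} \label{eq:hform}
  \sum_{i=1}^n \Bigl( h(x_i) \prod_{j \ne i} x_j \Bigr)^p \le C(n,1,p) \, h(x_1 \cdots x_n)^p
  \qquad \text{on $[0,1]^n$.}
\end{equation}

We first identify the integer~$m$ that attains $C(n,1,p)$.
Put $p_1 = \infty$ and
\[
  p_m = \frac{\log m - \log(m-1)}{\log \alpha_{m-1} - \log \alpha_m} \qquad (m \ge 2) .
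\]
For example, $p_2 = \beta \approx 1.440$, $p_3 \approx 1.431$, and $p_4 \approx 1.422$.
The case $p = 1$ of part~(c) below is the inequality obtained by combining \cite{Yuster} with~\cite{Ho}.

\begin{corollary} \label{cor:mean}
\textup{(a)}
The sequence $p_m$ decreases strictly to~$1$.

\textup{(b)}
If $p$ is real and $p_{m+1} \le p \le p_m$, then $C(n,1,p) \le m \alpha_m^p$ for every~$n$, with equality for $n \ge m$.

\textup{(c)}
Let $n \ge 2$ and $p > 0$.
The inequality
\[
  \alpha_n h(x_1 \cdots x_n) \ge
  \biggl( \frac1n \sum_{i=1}^n \Bigl( h(x_i) \prod_{j \ne i} x_j \Bigr)^p \biggr)^{1/p}
\]
holds on all of $[0,1]^n$ if and only if $p \le p_n$.
\end{corollary}

\begin{proof}
For real $k \ge 1$, write $\xi_k = x = e^{-t}$.
Then $k = s/t$ and $\log \alpha_k = t - s$.
As $k$ increases from~$1$ to~$\infty$, the parameter $t$ decreases from $\log 2$ to~$0$.
We compute
\[
  \frac{d \log \alpha_k}{dt} = \frac1y ,
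  \qquad
  \frac{d \log k}{dt} = -\frac{x}{ys} - \frac1t = -\frac{1}{y \, U(t)} .
\]
So the derivative of $-\log \alpha_k$ with respect to $\log k$ is $U(t)$,
which increases strictly with~$k$ from $\log 2$ to~$1$.
The number $1/p_m$ is the average of this derivative over $[\log(m-1), \log m]$.
This proves~(a).

By the definition of~$p_m$, the difference $m \alpha_m^p - (m-1) \alpha_{m-1}^p$ has the sign of $p_m - p$.
Together with~(a), this proves~(b).
It also shows that $C(n,1,p) = n \alpha_n^p$ exactly when $p \le p_n$.
Since the constant in~\eqref{eq:hform} is best possible, (c) follows.
\end{proof}

For $p > 1$, Corollary~\ref{cor:mean} allows us to define
\[
  C_p = \max_{m \ge 1} m \alpha_m^p .
\]
This is the best constant in~\eqref{eq:hform} that works for all~$n$ at once.

Next we turn to Boolean formulas.
A \emph{read-once formula} is built from NOT gates and from AND and OR gates of arbitrary fan-in,
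with each variable occurring once.
Its \emph{depth} is the largest number of AND and OR gates on a path from the output to a variable.
Suppose that its $N$ variables are independent and that the $i$th equals~$1$ with probability~$x_i$.
Let $P = P(x_1,\dots,x_N)$ be the probability that the output is~$1$.
The \emph{influence} of the $i$th variable is $I_i = \abs{\partial P/\partial x_i}$.

\begin{corollary} \label{cor:formula}
Consider a read-once formula with $N$ variables and depth at most~$d$, and let $x_1,\dots,x_N \in [0,1]$.
For every real $p > 1$ and every integer $m \ge 1$,
\begin{align}
  \sum_{i=1}^N \bigl( h(x_i) I_i \bigr)^p &\le C_p^{\,d} \, h(P)^p , \label{eq:lp} \\
  \sum_{i=1}^N h(x_i) I_i &\le \Bigl( \frac{N}{m^d} \Bigr)^{1 - 1/p_{m+1}} (m \alpha_m)^d \, h(P) . \label{eq:l1}
\end{align}
The constant $C_p^{\,d}$ is best possible for every $p > 1$ and every~$d$.
Over all read-once formulas of depth at most~$d$ with at most $m^d$ variables, and all $x_i \in (0,1)$,
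the maximum of $\sum_i h(x_i) I_i / h(P)$ is exactly $(m \alpha_m)^d$.
It is attained by the complete $m$-ary NAND tree of depth~$d$ with every $x_i = \xi_m$.
\end{corollary}

\begin{proof}
We prove \eqref{eq:lp} by induction on the formula, in the manner of~\cite{Boppana85}.
It holds for a single variable because $C_p \ge 1$.
Negation changes neither $h(P)$ nor the influences.
So by De Morgan's laws we may assume that the formula is an AND of subformulas of depth at most $d - 1$.
Let their probabilities be $P_1,\dots,P_n$, so that $P = P_1 \cdots P_n$.
The influence of a variable of the $j$th subformula
is its influence on that subformula times $\prod_{l \ne j} P_l$.
By induction and~\eqref{eq:hform},
\[
  \sum_{i=1}^N \bigl( h(x_i) I_i \bigr)^p
  \le C_p^{\,d-1} \sum_{j=1}^n \Bigl( h(P_j) \prod_{l \ne j} P_l \Bigr)^p
  \le C_p^{\,d} \, h(P)^p .
\]

H\"older's inequality now gives $\sum_i h(x_i) I_i \le N^{1-1/p} C_p^{\,d/p} h(P)$.
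Choosing $p = p_{m+1}$, for which $C_p = m \alpha_m^p$, we obtain~\eqref{eq:l1}.

Finally, take the complete $m$-ary NAND tree with every $x_i = \xi_m$.
Since $1 - \xi_m^m = \xi_m$, every NAND gate outputs~$1$ with probability~$\xi_m$.
Each of the $m^d$ variables has influence $(\xi_m^{m-1})^d = \alpha_m^d$.
So equality holds in~\eqref{eq:l1}, and it holds in~\eqref{eq:lp} whenever $m$ attains~$C_p$.
\end{proof}

For $m = 1$, the factor in~\eqref{eq:l1} is $N^{1 - 1/\beta} \approx N^{1/3.27}$.
This recovers Boppana's bound~\cite{Boppana85},
which matches the amplifier that Valiant~\cite{Valiant} built from gates of fan-in two.
When $N = m^d$ with $m \ge 3$, Corollary~\ref{cor:formula} lowers the factor per level
from $m^{1-1/\beta}$ to its exact value $m \alpha_m$.
That value is asymptotic to $\log m$,
since $m = s/t$ and $\alpha_m = e^t - 1$ in the notation of the proof of Corollary~\ref{cor:mean}.
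The known case $p = 1$ of~\eqref{eq:hform} gives the factor $(m\alpha_m)^d$
under the stronger assumption that every gate has fan-in at most~$m$.
For formulas that need not be read-once, with unbiased inputs,
Rossman~\cite{Rossman} proved a related bound on total influence that is sharp up to a constant factor per level.

Our last consequence concerns random sets; $H$ denotes Shannon entropy.
For $p = 1$ and equal~$u_i$, it is the inequality of Chase and Lovett~\cite{CL} and Yuster~\cite{Yuster},
with the constant supplied by Ho~\cite{Ho}.

\begin{corollary} \label{cor:union}
Let $A_1,\dots,A_n$ be independent random subsets of a finite set.
Suppose that $\Pr[e \notin A_i] \ge u_i \ge 0$ for every element~$e$ and every~$i$.
Then for every real $p \ge 1$,
\[
  \sum_{i=1}^n \Bigl( H(A_i) \prod_{j \ne i} u_j \Bigr)^p
  \le C(n,1,p) \, H(A_1 \cup \dots \cup A_n)^p ,
\]
and the constant is best possible.
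\end{corollary}

\begin{proof}
We combine Gilmer's chain rule argument~\cite{Gilmer} with Minkowski's inequality.
Order the ground set.
Let $X_{i,e}$ be the conditional probability that $e \notin A_i$, given the part of~$A_i$ that precedes~$e$.
Write $A$ for the union of the~$A_i$.
By the chain rule, and because conditioning does not increase entropy,
\[
  H(A_i) = \sum_e \Ex\, h(X_{i,e}) ,
  \qquad
  H(A) \ge \sum_e \Ex\, h(X_{1,e} \cdots X_{n,e}) .
\]
Let $V_e$ be the random vector whose $i$th entry is $h(X_{i,e}) \prod_{j \ne i} X_{j,e}$.
By Minkowski's inequality and~\eqref{eq:hform},
\[
  \norm[\Big]{\sum_e \Ex\, V_e}_p \le \sum_e \Ex \norm{V_e}_p \le C(n,1,p)^{1/p} H(A) .
\]
The variables $X_{1,e},\dots,X_{n,e}$ are independent, and $\Ex X_{j,e} \ge u_j$.
So the $i$th entry of $\sum_e \Ex\, V_e$ is at least $H(A_i) \prod_{j \ne i} u_j$, which proves the inequality.
For a one-element ground set with $u_i = \Pr[A_i = \varnothing]$,
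the inequality is \eqref{eq:hform} itself, so the constant cannot be lowered.
\end{proof}

\end{document}
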